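# Provable Safe Exploration from Human Feedback via One Ascent Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe exploration in reinforcement learning from human feedback (RLHF) forbids the learner from ever running a policy that breaks a harmlessness constraint. Chen, Huang, Ding and Paternain (2026) proved that their Zeroth-Order Log-Barrier Policy Gradient method (ZO-LBPG) meets this requirement and converges globally. We give a simpler, self-contained proof for the same algorithm, with the same assumptions and constants. The main observation is that the log barrier, plus a logarithmic measure of proximity to the boundary, is a globally Lipschitz function. Near the boundary the barrier rises faster than this function can, so the proximity cannot increase. One ascent inequality therefore yields both safety and convergence, each by a one-step induction. With $m$ constraints, the argument also enlarges the guaranteed margin by the factor $(3/2)^{m-1}m^m$.

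## 1 Introduction

Safe-RLHF treats alignment as a constrained problem, in which helpfulness is the objective and harmlessness supplies the constraints (Dai et al., 2023). When the policies tried during training are shown to people, those policies should be feasible too.

Chen et al. (2026) achieve this from binary judgments alone. Their algorithm builds on the log-barrier methods of Usmanova et al. (2024) and Ni and Kamgarpour (2025). It ascends $B=V_0+\eta\sum_{i=1}^m\log\alpha_i$, where $V_0$ is the helpfulness value and the $\alpha_i$ are the constraint margins. Their main theorem bounds the optimality gap of the output. It rests on a safety theorem, which keeps every margin above a constant multiple of $\eta$.

**However, the existing analysis has to follow the margins across many iterations.** This happens in two places.

First, with several constraints, a single margin can shrink even when it is already small. The existing proof shows instead that the product of the margins over any index set containing the nearly active constraints does not decrease near the boundary. This takes a curvature bound and a gradient comparison for each partial barrier. Since the nearly active set changes over time, the proof then returns to the start of the current visit to the boundary, builds a nested family of index sets, and chains the product inequalities along it.

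Second, the reward gap is not monotone. Its recursion contains the increments of all the log-margins, which are unrolled and summed by parts.

We avoid the first difficulty with the identity

$$
B+\eta\log\underbrace{\prod_{i=1}^m\max\Big\{1,\frac{\eta}{\alpha_i}\Big\}}_{=:\,Q}
\;=\;\underbrace{V_0+\eta\sum_{i=1}^m\log\max\{\alpha_i,\eta\}}_{=:\,W}.
\tag{1}
$$

The function $W$ is Lipschitz, with a constant independent of $\eta$. When $Q$ is large, so is $\|\nabla B\|$, and an update raises $B$ by at least as much as it can raise $W$. Hence $Q$ does not increase. The second difficulty disappears when we contract a shifted barrier gap in place of the reward gap. The contributions are the following.

- **Safety from ordinary ascent.** We bound the single potential $Q$ using only the ascent inequality that convergence needs anyway. No partial barriers, visits to the boundary or chains of index sets appear.
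- **Direct global convergence.** The same inequality gives a recursion $E_{t+1}\le(1-\kappa)E_t$ with no remainder. This recovers the optimality bound and the sample complexity of Chen et al. in full.
- **A larger safety margin.** With $\ell$ and $L_V$ as defined below, the guaranteed margin improves from $\frac32(\ell/(18mL_V))^m\eta$ to $(\ell/(12L_V))^m\eta$.

We quote only Hoeffding's inequality, a vector Bernstein inequality and the performance difference lemma, all of which the original proof also uses. Appendix A credits the remaining ingredients.

## 2 SafeX-RLHF

This section and the next recall the setting and algorithm of Chen et al. (2026). Throughout, $i$ ranges over $\{1,\dots,m\}$ and $j$ over $\{0,\dots,m\}$.

**CMDP.** Consider a constrained Markov decision process with finite spaces $\mathcal S$ and $\mathcal A$, kernel $P$, initial law $\rho$ and discount $\gamma\in(0,1)$. Put $\bar G=1/(1-\gamma)$. The helpfulness signal $r_0$ and the harmlessness signals $r_1,\dots,r_m$ take values in $[0,1]$. A trajectory $\tau$ has returns $R_j^H(\tau)=\sum_{h<H}\gamma^hr_j(s_h,a_h)$. Their means under the policy $\pi_\theta$, $\theta\in\mathbb R^d$, are $V_j^H(\theta)$, and $V_j=V_j^\infty\in[0,\bar G]$.

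**Problem.** For thresholds $b_i\in(0,\bar G)$, the task is

$$
\max_{\theta\in\mathbb R^d}V_0(\theta)\quad\text{subject to}\quad\alpha_i(\theta):=V_i(\theta)-b_i\ge0\ \text{ for all }i.
\tag{OP}
$$

Let $\pi^*$ be an optimal policy, with values $V_j^*$. An algorithm *explores safely* if each policy it runs, including each perturbed policy, is feasible.

**Human feedback.** A pairwise query about signal $j$ on $(\tau',\tau)$ returns 1 with probability $\sigma_j(R_j^H(\tau')-R_j^H(\tau))$. An absolute query about constraint $i$ on $\tau$ returns 1 with probability $\sigma_{c_i}(R_i^H(\tau)-b_i)$. Given the trajectories, the answers in each channel are independent.

**Assumption 2.1 (Link functions).** Every link $\sigma$ increases strictly on $[-\bar G,\bar G]$. On $\mathcal P_\sigma=\sigma([-\bar G,\bar G])=[\sigma(-\bar G),\sigma(\bar G)]$, its inverse is $C^2$, with first and second derivatives bounded in absolute value by positive constants $L$ and $L_2$.

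**Assumption 2.2 (Seeded sampler).** A seed $\omega$ consists of $s_0\sim\rho$ and independent uniforms $(u_h,u_h')_{h<H}$. In the trajectory $\tau(\theta,\omega)$, the action $a_h$ is the $u_h$-quantile of $\pi_\theta(\cdot\mid s_h)$ for a fixed order on $\mathcal A$. The next state is a fixed function of $(s_h,a_h,u_h')$ with law $P(\cdot\mid s_h,a_h)$.

**Assumption 2.3 (Feasible initialization).** The starting point satisfies $\min_i\alpha_i(\theta_0)\ge\nu>0$.

**Assumption 2.4 (Policy smoothness).** The bounds $\|\nabla\log\pi_\theta(a\mid s)\|\le M_g$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le M_h$ hold everywhere, with $M_g,M_h>0$.

**Regularity of the value functions.** Set

$$
L_V=\frac{M_g}{(1-\gamma)^{3/2}},\quad
M_V=\frac{M_g^2+M_h}{(1-\gamma)^2},\quad
\epsilon_V(H)=\gamma^H\bar G,\quad
\epsilon_\nabla(H)=L_V\gamma^H\sqrt{1+H(1-\gamma)}.
$$

**Lemma 2.1 (Value regularity).** *Under Assumption 2.4, for every $H\le\infty$ we have $\|\nabla V_j^H\|\le L_V$ and*

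$$
\big|V_j^H(\theta+y)-V_j^H(\theta)-\langle\nabla V_j^H(\theta),y\rangle\big|\le\tfrac12M_V\|y\|^2.
\tag{2}
$$

*For finite $H$, also $|V_j-V_j^H|\le\epsilon_V(H)$ and $\|\nabla V_j-\nabla V_j^H\|\le\epsilon_\nabla(H)$.*

## 3 Algorithm Description

For $\eta>0$, ZO-LBPG follows an estimate of the barrier gradient

$$
\nabla B=\nabla V_0+\sum_i\frac{\eta}{\alpha_i}\nabla V_i.
$$

We omit the iteration index when only one iteration is involved.

### 3.1 Estimates from human feedback

**Inverting the link function.** Let $\bar\sigma^{-1}$ be the extension of $\sigma^{-1}$ to $[0,1]$ along its tangent lines at the ends of $\mathcal P_\sigma$.

**Phase 1 (Constraint margins).** At the current point $\theta$, generate $\tau_n=\tau(\theta,\omega_n)$ from $N_c$ fresh independent seeds. Let $\hat p_{c_i,n}$ be the mean of $M_c$ absolute answers on $\tau_n$.

**Phase 2 (Gradients).** For $n=1,\dots,N$, where $N\le N_c$, draw an independent uniform unit vector $v_n$ and generate $\tau_n'=\tau(\theta+\mu v_n,\omega_n)$. Let $\hat p_{j,n}$ be the mean of $M$ pairwise answers on $(\tau_n',\tau_n)$. The two phases give

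$$
\hat\alpha_i=\frac1{N_c}\sum_{n=1}^{N_c}\bar\sigma_{c_i}^{-1}(\hat p_{c_i,n}),\qquad
\hat h_j=\frac{d}{\mu N}\sum_{n=1}^N\bar\sigma_j^{-1}(\hat p_{j,n})\,v_n.
$$

### 3.2 Boundary-aware updates

For $\delta\in(0,1)$, let

$$
\iota=\log\frac{2(2m+1)}\delta+\frac14,\qquad
\sigma_g^2=\frac{2d^2}{\mu^2}\Big(\bar G^2H|\mathcal A|M_g\mu+\frac{L^2}{4M}\Big).
$$

The confidence widths are

$$
w_c=\epsilon_V(H)+\frac{L_2}{8M_c}+(\bar G+L)\sqrt{\frac{2\iota}{N_c}},\qquad
w_g=\epsilon_\nabla(H)+\frac{dM_V\mu}2+\frac{dL_2}{8M\mu}+\sqrt{\frac{8\sigma_g^2\iota}N}.
$$

**Confidence bounds.** Define

$$
\underline\alpha_i=\hat\alpha_i-w_c,\qquad
\hat g=\hat h_0+\eta\sum_i\frac{\hat h_i}{\underline\alpha_i},\qquad
\hat u=\frac{\hat g}{\|\hat g\|},\qquad
\overline\beta_i=|\langle\hat h_i,\hat u\rangle|+w_g.
$$

**Adaptive step size.** Define

$$
\widehat M=M_V+\eta\sum_i\Big(\frac{10M_V}{\underline\alpha_i}+\frac{8\overline\beta_i^2}{\underline\alpha_i^2}\Big),\qquad
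\psi=\min\Big\{\frac1{\widehat M},\ \frac1{\|\hat g\|}\min_i\frac{\underline\alpha_i}{\sqrt{M_V\underline\alpha_i}+2\overline\beta_i}\Big\}.
\tag{3}
$$

> **Algorithm 1 (ZO-LBPG; Chen et al., 2026).** For $t=0,\dots,T-1$:
> 1. Run Phases 1 and 2 at $\theta_t$ and form $\hat g$.
> 2. If $\|\hat g\|\le\eta/2$, output $\theta_t$ and stop.
> 3. Otherwise set $\theta_{t+1}=\theta_t+\psi\hat g$.
>
> If the loop completes, output $\theta_T$.

By convention the run is aborted if some $\underline\alpha_i\le0$. This never happens on the event used in the proofs.

## 4 Theoretical Guarantees

Section 4.1 completes the hypotheses, and Sections 4.2–4.4 treat estimation, safety and convergence in turn. The proofs are in the appendices, with the new argument in Appendices D.2 and E.2.

### 4.1 Assumptions

Safety relies on a uniform Mangasarian–Fromovitz constraint qualification (MFCQ).

**Assumption 4.1 (Extended MFCQ).** For some $\nu_{\rm emf}\in(0,\nu]$ and $\ell\in(0,L_V]$, each $\theta$ admits a unit vector $z$ with $\langle z,\nabla V_i(\theta)\rangle\ge\ell$ whenever $0<\alpha_i(\theta)\le\nu_{\rm emf}$.

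Fix any constant $c$ with

$$
0<c\le c_\star:=\Big(\frac\ell{12L_V}\Big)^m.
$$

Chen et al. use $c_0=\frac32(\ell/(18mL_V))^m$. This choice is allowed, since $c_\star=(3/2)^{m-1}m^mc_0$. With $\zeta:=\min\{c\eta,2\ell\}$, their conditions on the hyperparameters are

$$
\eta\le\min\{1,\nu_{\rm emf}\},\qquad
\mu\le\frac{c\eta}{2L_V},\qquad
N\ge\frac{32d^2(\bar G+L)^2\iota}{\mu^2\sigma_g^2},
\tag{4}
$$

$$
w_g\le\bar w_g:=\frac{3\zeta}{8(3c+4m)},\qquad
w_c\le\bar w_c:=\frac{3c\eta\zeta}{64mL_V}.
\tag{5}
$$

Assumptions 2.1–2.4 and 4.1 and conditions (4)–(5) are in force from now on.

Two further assumptions are needed only for convergence. Let $d^\theta$ and $d^*$ be the normalized discounted state-action occupancies of $\pi_\theta$ and $\pi^*$. Let $A_j^\theta$ be the advantage function of $\pi_\theta$ for $r_j$, and let $F_\theta=\mathbb E_{d^\theta}[\nabla\log\pi_\theta\,\nabla\log\pi_\theta^\top]$.

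**Assumption 4.2 (Relaxed Fisher non-degeneracy).** For some $\mu_F>0$, no $F_\theta$ has an eigenvalue in $(0,\mu_F)$.

**Assumption 4.3 (Bounded transfer error).** For all $\theta$ and $j$,

$$
\mathbb E_{d^*}\Big[\big(A_j^\theta-(1-\gamma)\langle F_\theta^\dagger\nabla V_j(\theta),\nabla\log\pi_\theta\rangle\big)^2\Big]\le\varepsilon_{\rm bias}.
$$

### 4.2 Estimation guarantees

Call an iteration *accurate* if $|\hat\alpha_i-\alpha_i|\le w_c$ and $\|\hat h_j-\nabla V_j\|\le w_g$ for all $i$ and $j$. Call it *regular* if, in addition, $\alpha_i\ge c\eta$ for all $i$. Write $\Delta=\hat g-\nabla B$.

**Lemma 4.1 (Accuracy of the estimators).** *Given the past, an iteration is accurate with probability at least $1-\delta$.*

**Lemma 4.2 (Gradient error).** *At a regular iteration, $w_g\le L_V/5$ and $\frac45\alpha_i\le\underline\alpha_i\le\alpha_i$. Moreover,*

$$
\|\Delta\|\le\frac{\zeta K}4\qquad\text{for every }K\ge\max\Big\{6,\ \frac1m\sum_i\frac\eta{\alpha_i}\Big\}.
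$$

*In particular, $\|\Delta\|\le\eta/4$.*

### 4.3 Safe exploration

Let $\xi=\psi\|\hat g\|$ be the length of an update, and let a superscript $+$ mark values after it. The next lemma measures progress per unit length, so that it can be compared with a Lipschitz constant.

**Lemma 4.3 (Ascent).** *An update at a regular iteration satisfies $|\alpha_i^+-\alpha_i|\le\alpha_i/2$ for all $i$, and*

$$
B^+-B\ \ge\ \frac\xi2\big(\|\nabla B\|-\|\Delta\|\big).
\tag{6}
$$

Combining (6) with the identity (1) gives the safety theorem. Its step-size constant is

$$
C=\min\Bigg\{\Big[M_V\Big(1+\frac{40m}{3c}\Big)+\frac{512mL_V^2}{9c^2}\Big]^{-1},\ \frac{c}{2L_V(1+2m/c)\big(\sqrt{M_V\bar G}+4L_V\big)}\Bigg\}.
$$

**Theorem 4.1 (Safe exploration).** *With probability at least $1-T\delta$, every iteration of Algorithm 1 is regular, and:*

*(i) every iterate, including the output, has $Q\le1/c_\star$, and hence $\alpha_i\ge c_\star\eta\ge c\eta$ for all $i$;*

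*(ii) every perturbed policy has all margins at least $c\eta/2$;*

*(iii) every iteration has $\|\Delta\|\le\eta/4$;*

*(iv) every update has $\psi\ge C\eta$.*

### 4.4 Convergence and sample complexity

**Lemma 4.4 (Gradient dominance).** *Under Assumptions 4.2 and 4.3, every strictly feasible point satisfies*

$$
V_0^*-V_0\le m\eta+\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}\Big(1+\sum_i\frac\eta{\alpha_i}\Big)+\frac{M_g}{\mu_F}\|\nabla B\|.
$$

A second use of (6) now gives the main theorem.

**Theorem 4.2 (Global convergence).** *Suppose Assumptions 4.2 and 4.3 also hold. Put $\bar C=\min\{C,8M_g/(\mu_F\eta^2)\}$ and $\kappa=\bar C\mu_F\eta^2/(8M_g)\in(0,1]$. On the event of Theorem 4.1, and so with probability at least $1-T\delta$,*

$$
\begin{aligned}
V_0^*-V_0(\theta_{\rm out})\le{}&(1-\kappa)^T\big(V_0^*-V_0(\theta_0)\big)+\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}\Big(1+\frac mc\Big)\\
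&+\frac{3M_g\eta}{4\mu_F}+m\eta\Big(1+\log\frac1{c\eta(1-\gamma)}\Big).
\end{aligned}
$$

**Corollary 4.1 (Sample complexity).** *Under Assumptions 2.1–2.4 and 4.1–4.3, let $\delta_0\in(0,1)$ and $\varepsilon\in(0,1]$, with $\eta=\varepsilon/m\le\min\{\nu_{\rm emf},2\ell/c\}$. With the hyperparameters of Appendix E.3, ZO-LBPG uses $\widetilde{\mathcal O}(\varepsilon^{-6}+d^3\varepsilon^{-5})$ trajectories and $\widetilde{\mathcal O}(\varepsilon^{-8}+d^5\varepsilon^{-7})$ human queries. With probability at least $1-\delta_0$, it explores safely and*

$$
V_0^*-V_0(\theta_{\rm out})\le2\varepsilon+\frac{3M_g\varepsilon}{4m\mu_F}+\varepsilon\log\frac m{c\varepsilon(1-\gamma)}+\frac{2m\sqrt{\varepsilon_{\rm bias}}}{c(1-\gamma)}.
$$

**Remark 4.1 (Relation to the original statements).** For $c=c_0$, Theorems 4.1 and 4.2 give the safe exploration and global convergence theorems of Chen et al. (2026, Theorems 4.2 and 4.3), with identical constants. For $m\ge2$, the choice $c=c_\star$ relaxes the conditions on the widths and on $\mu$, and it improves the bounds.

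## 5 Conclusion

Both guarantees for ZO-LBPG follow from the ascent inequality (6). Comparing it with the Lipschitz function $W$ gives safety, and comparing it with gradient dominance gives global convergence. The safety argument uses only smoothness, Lipschitz continuity, MFCQ and the accuracy of the estimates, so it is not specific to human feedback. It removes a factor $m^{-m}$ from the guaranteed margin, which nevertheless remains exponentially small in $m$.

# Appendices

## A Related Work

**RLHF and Safe-RLHF.** The closest work is Chen et al. (2026). The algorithm, the hypotheses and the results reproved here are theirs, including the tangent extension of the inverse link and the coupled rollouts. Our proofs of Lemma 4.1, of the step-size bound and of the sample count condense their arguments. Lemma 4.2 refines their error decomposition. Zhang and Ying (2024) had earlier estimated gradients by inverting a link function, and Liu et al. (2026) used this in a primal-dual method that is feasible on average.

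**Safe exploration.** Usmanova et al. (2024), building on Hinder and Ye (2018), developed the adaptive step that at most halves a margin. The extended MFCQ and the idea of controlling a product of nearly active margins also come from their work, and that idea motivates $Q$. Ni and Kamgarpour (2025) adapted the method to CMDPs, with a margin bound that also contains a factor of order $m^{-m}$. Gradient dominance for the barrier (Lemma 4.4) is due to them. What we add is the fixed potential $Q$, its control through (1) and the AM–GM inequality, and the direct contraction in Appendix E.2.

**Interior-point methods.** Quadratic lower bounds on $\log(1+x)$ are classical in potential-reduction analysis (Karmarkar, 1984). Using a shifted barrier as a Lyapunov function is also standard. It appears, for example, in Curtis et al. (2024), who keep iterates away from the boundary through explicit conditions on the direction and the step.

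**Gradient estimation.** The spherical estimator is classical (Flaxman et al., 2005). Lemma 2.1 is a standard score-function computation, as in Yuan et al. (2022).

## B Value-Function Regularity (Proof of Lemma 2.1)

Let $f_h(\theta)=\mathbb E_{\pi_\theta}[r_j(s_h,a_h)]$ and $\Psi_h=\sum_{k\le h}\nabla\log\pi_\theta(a_k\mid s_k)$. Each summand of $\Psi_h$ has mean zero given the past, so $\mathbb E\|\Psi_h\|^2\le(h+1)M_g^2$. Differentiating the finite sum that defines $f_h$ gives

$$
\nabla f_h=\mathbb E[r_j(s_h,a_h)\Psi_h],\qquad
\nabla^2f_h=\mathbb E\big[r_j(s_h,a_h)(\Psi_h\Psi_h^\top+\nabla\Psi_h)\big].
$$

Thus $|f_h|\le1$, $\|\nabla f_h\|\le M_g\sqrt{h+1}$ and $\|\nabla^2f_h\|\le(h+1)(M_g^2+M_h)$.

These uniform bounds allow termwise differentiation of $V_j^H=\sum_{h<H}\gamma^hf_h$. Since $\sum_h\gamma^h(h+1)=(1-\gamma)^{-2}$, the Hessian has norm at most $M_V$, which gives (2). The tail of the value series is at most $\epsilon_V(H)$. By Cauchy–Schwarz, the tail of the gradient series has norm at most

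$$
M_g\sum_{h\ge H}\gamma^h\sqrt{h+1}\le M_g\Big(\sum_{h\ge H}\gamma^h\Big)^{1/2}\Big(\sum_{h\ge H}\gamma^h(h+1)\Big)^{1/2}=\epsilon_\nabla(H).
$$

The same estimate with $H=0$ bounds the whole gradient series, and each partial sum, by $L_V$. ∎

## C Estimation Guarantees

### C.1 Proof of Lemma 4.1 (accuracy of the estimators)

We use two facts about the mean $\bar Y$ of $n$ independent copies of a random variable $Y$.

- *Hoeffding (1963).* If $Y\in[-b,b]$, then $\mathbb P(|\bar Y-\mathbb EY|\ge\epsilon)\le2\exp(-n\epsilon^2/(2b^2))$.
- *Vector Bernstein (Kohler and Lucchi, 2017, Lemma 18).* If $Y\in\mathbb R^d$ is centered, $\|Y\|\le b$ and $\mathbb E\|Y\|^2\le\varsigma^2$, then $\mathbb P(\|\bar Y\|\ge\epsilon)\le\exp(\frac14-n\epsilon^2/(8\varsigma^2))$ for $0<\epsilon\le\varsigma^2/b$.

*Step 1 (link inversion).* The derivative of $\bar\sigma^{-1}$ is $(\sigma^{-1})'$ composed with the projection onto $\mathcal P_\sigma$. It is therefore bounded by $L$ and $L_2$-Lipschitz. Let $|x|\le\bar G$, and let $\hat p$ average $M$ independent Bernoulli$(\sigma(x))$ answers. Then $\hat p$ has mean $\sigma(x)$ and variance at most $1/(4M)$. The Lipschitz bound and a Taylor expansion at $\sigma(x)$ show that the error $Z=\bar\sigma^{-1}(\hat p)-x$ satisfies

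$$
|Z|\le L,\qquad\mathbb EZ^2\le\frac{L^2}{4M},\qquad|\mathbb EZ|\le\frac{L_2}{8M}.
\tag{7}
$$

We apply (7) conditionally on the trajectories and directions.

*Step 2 (margins).* By (7) with $M_c$ answers and by Lemma 2.1, the bias of $\hat\alpha_i$ is at most the sum of the first two terms of $w_c$. Its summands are bounded by $\bar G+L$. By Hoeffding's inequality, its deviation from its mean exceeds the third term with probability at most $2e^{-\iota}$.

*Step 3 (coupling).* For any set $A$ of actions, $\|\nabla\pi_\theta(A\mid s)\|\le\sum_{a\in A}\pi_\theta(a\mid s)M_g\le M_g$. So each of the $|\mathcal A|$ cumulative probabilities used by the sampler moves by at most $M_g\mu$ under the perturbation.

Two coupled trajectories that agree up to $s_h$ choose different actions only if $u_h$ falls between the old and new values of one of these probabilities. If they choose the same action, they reach the same next state. A union bound gives $\mathbb P(\tau_n'\ne\tau_n)\le H|\mathcal A|M_g\mu$.

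*Step 4 (gradients).* The estimate $\hat h_j$ averages $N$ independent copies of $X=\frac d\mu(x+Z)v$, where $x=R_j^H(\tau')-R_j^H(\tau)$. By (2), the conditional mean $\mathbb E[x\mid v]=V_j^H(\theta+\mu v)-V_j^H(\theta)$ is within $M_V\mu^2/2$ of $\mu\langle\nabla V_j^H,v\rangle$. Since $\mathbb E[vv^\top]=I/d$, Lemma 2.1 and (7) give

$$
\|\mathbb EX-\nabla V_j\|\le\epsilon_\nabla(H)+\frac{dM_V\mu}2+\frac{dL_2}{8M\mu}.
$$

We have $|x|\le\bar G$, and $x=0$ when $\tau'=\tau$. Hence Step 3 and (7) give $\mathbb E\|X-\mathbb EX\|^2\le\mathbb E\|X\|^2\le\sigma_g^2$. Also $\|X-\mathbb EX\|\le b:=2d(\bar G+L)/\mu$.

The last condition in (4) says that $\epsilon=\sqrt{8\sigma_g^2\iota/N}$ is at most $\sigma_g^2/b$. By the vector Bernstein inequality, $\|\hat h_j-\nabla V_j\|>w_g$ has probability at most $e^{1/4-\iota}$.

Each of the $2m+1$ failure probabilities is at most $\delta/(2m+1)$, and a union bound finishes the proof. ∎

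### C.2 Proof of Lemma 4.2 (gradient error)

Put $w=3\zeta/(32m)$, so that $w\le3\ell/16\le L_V/5$. Accuracy, (5) and $c\eta\le\alpha_i$ give

$$
w_g\le w,\qquad0\le\alpha_i-\underline\alpha_i\le2w_c\le\frac{w}{L_V}\alpha_i\le\frac{\alpha_i}5.
$$

This proves the first two claims. It also shows that each bracket in

$$
\Delta=(\hat h_0-\nabla V_0)+\sum_i\frac\eta{\underline\alpha_i}\Big[(\hat h_i-\nabla V_i)+\frac{\alpha_i-\underline\alpha_i}{\alpha_i}\nabla V_i\Big]
$$

has norm at most $2w$. Therefore

$$
\|\Delta\|\le w\Big(1+\frac52\sum_i\frac\eta{\alpha_i}\Big)\le wmK\Big(\frac16+\frac52\Big)=\frac{\zeta K}4.
$$

The choice $K=1/c\ge12$ is admissible and gives $\|\Delta\|\le\eta/4$. ∎

## D Safe Exploration

### D.1 Proof of Lemma 4.3 (ascent)

Let $x_i=(\alpha_i^+-\alpha_i)/\alpha_i$. Accuracy gives $|\langle\nabla V_i,\hat u\rangle|\le\overline\beta_i$. The step rule (3) gives $\xi(\sqrt{M_V\underline\alpha_i}+2\overline\beta_i)\le\underline\alpha_i$, and in particular $M_V\xi\le\sqrt{M_V\underline\alpha_i}$. By (2),

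$$
|x_i|\le\frac\xi{\underline\alpha_i}\Big(\overline\beta_i+\frac12\sqrt{M_V\underline\alpha_i}\Big)\le\frac12.
\tag{8}
$$

This is the first claim.

For $x\ge-\frac12$ we have $\log(1+x)\ge x-x^2$. Bound $x_i$ from below by (2), and bound $x_i^2$ from above by (8) and $(a+b)^2\le2a^2+2b^2$. This gives

$$
\log\frac{\alpha_i^+}{\alpha_i}\ge\xi\frac{\langle\nabla V_i,\hat u\rangle}{\alpha_i}-\xi^2\Big(\frac{M_V}{\underline\alpha_i}+\frac{2\overline\beta_i^2}{\underline\alpha_i^2}\Big).
$$

Multiply by $\eta$, sum over $i$, and add the lower bound from (2) for $V_0$. Since $\psi\widehat M\le1$,

$$
B^+-B\ge\xi\langle\nabla B,\hat u\rangle-\frac{\widehat M\xi^2}2
\ge\psi\langle\nabla B,\hat g\rangle-\frac\psi2\|\hat g\|^2
=\frac\psi2\big(\|\nabla B\|^2-\|\Delta\|^2\big).
$$

An update requires $\|\hat g\|>\eta/2$, so Lemma 4.2 gives

$$
\|\nabla B\|>\eta/4\ge\|\Delta\|.
\tag{9}
$$

Factoring the difference of squares and using $\|\nabla B\|+\|\Delta\|\ge\|\hat g\|$ now yields (6). ∎

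### D.2 Proof of Theorem 4.1 (safe exploration)

By Lemma 4.1 and a union bound, with probability at least $1-T\delta$ every iteration that is reached is accurate. We work on this event.

*Claim (i), the potential stays bounded.* Write $q_i=\max\{1,\eta/\alpha_i\}$, so that $Q=\prod_iq_i$. We show by induction that every iterate is strictly feasible and satisfies

$$
Q\le(12L_V/\ell)^m=1/c_\star.
$$

Since $\eta/\alpha_i\le Q$, such an iterate has $\alpha_i\ge c_\star\eta$, and an iteration run from it is regular. At the start, $\alpha_i\ge\nu\ge\eta$ and so $Q=1$.

Consider an update from an iterate that satisfies the claim. Lemma 4.3 gives $\alpha_i^+\ge\alpha_i/2>0$, so $Q^+\le2^mQ$. This settles the case $Q\le(6L_V/\ell)^m$.

Suppose instead that $Q>(6L_V/\ell)^m$. We show that $Q^+\le Q$. By the AM–GM inequality,

$$
K:=\frac1m\sum_iq_i>\frac{6L_V}\ell\ge6.
$$

In particular, some margin is below $\eta/6$. By Lemma 4.3, it is still below $\eta$ after the update.

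*Step 1 ($W$ rises slowly).* The term of $W$ belonging to that margin does not change. Each of the other $m$ terms, including $V_0$, is $L_V$-Lipschitz, because $x\mapsto\eta\log\max\{x,\eta\}$ is 1-Lipschitz. Hence

$$
W^+-W\le mL_V\xi.
$$

*Step 2 ($B$ rises quickly).* Take $z$ from Assumption 4.1, and recall that $\eta\le\nu_{\rm emf}$. If $\alpha_i\le\eta$, then $\frac\eta{\alpha_i}\langle z,\nabla V_i\rangle\ge\ell q_i$. For each of the at most $m-1$ other indices, this quantity is at least $-L_V\ge\ell q_i-2L_V$. Adding $\langle z,\nabla V_0\rangle\ge-L_V$ gives

$$
\|\nabla B\|\ge\langle z,\nabla B\rangle\ge m\ell K-(2m-1)L_V.
$$

Lemma 4.2 and $\zeta\le2\ell$ give $\|\Delta\|\le\ell K/2$. So, by (6) and $\ell K>6L_V$,

$$
B^+-B\ge\frac\xi2(2m-1)\Big(\frac{\ell K}2-L_V\Big)\ge(2m-1)L_V\xi\ge mL_V\xi.
$$

*Step 3 (comparison).* Since $\alpha_iq_i=\max\{\alpha_i,\eta\}$, we have $\eta\log Q=W-B$, which is (1). Steps 1 and 2 therefore give $Q^+\le Q$, and the induction is complete.

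*Claims (ii) and (iii).* A perturbation changes each margin by at most $L_V\mu\le c\eta/2$, which gives (ii). Claim (iii) follows from Lemma 4.2.

*Claim (iv), step size.* Lemma 4.2 implies $\frac34c\eta\le\underline\alpha_i\le\bar G$, $\|\hat h_j\|\le\frac32L_V$ and $\overline\beta_i\le2L_V$. Substituting these bounds gives $\|\hat g\|\le\frac32L_V(1+2m/c)$ and

$$
\widehat M\le M_V\Big(1+\frac{40m}{3c}\Big)+\frac{512mL_V^2}{9c^2\eta},\qquad
\frac{\underline\alpha_i}{\sqrt{M_V\underline\alpha_i}+2\overline\beta_i}\ge\frac{3c\eta/4}{\sqrt{M_V\bar G}+4L_V}.
$$

Since $\eta\le1$, both entries of the minimum in (3) are at least $C\eta$. ∎

## E Global Convergence and Sample Complexity

### E.1 Proof of Lemma 4.4 (gradient dominance)

The performance difference lemma (Kakade and Langford, 2002) states that

$$
V_j^*-V_j(\theta)=\frac1{1-\gamma}\mathbb E_{d^*}[A_j^\theta].
$$

Put $y=F_\theta^\dagger\,\mathbb E_{d^*}[\nabla\log\pi_\theta]$. Assumptions 2.4 and 4.2 give $\|y\|\le M_g/\mu_F$. By Assumption 4.3, Jensen's inequality and the symmetry of $F_\theta^\dagger$,

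$$
V_j^*-V_j\le\langle\nabla V_j,y\rangle+\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}.
$$

Add these inequalities with weight 1 for $j=0$ and weight $\eta/\alpha_i$ for $j=i$. The gradients combine into $\nabla B$. Feasibility of $\pi^*$ gives $V_i^*-V_i\ge-\alpha_i$, so the left side is at least $V_0^*-V_0-m\eta$. The bound $\langle\nabla B,y\rangle\le\frac{M_g}{\mu_F}\|\nabla B\|$ finishes the proof. ∎

### E.2 Proof of Theorem 4.2 (global convergence)

Let $D_t=V_0^*-V_0(\theta_t)$ and

$$
\Gamma=m\eta+\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}\Big(1+\frac mc\Big)+\frac{3M_g\eta}{4\mu_F},\qquad
\Lambda=m\eta\log\frac{\bar G}{c\eta}.
$$

We must bound the final gap by $(1-\kappa)^TD_0+\Gamma+\Lambda$, whose three terms are nonnegative. Lemma 4.4 and $\alpha_i\ge c\eta$ give

$$
D_t-\Gamma\le\frac{M_g}{\mu_F}\Big(\|\nabla B(\theta_t)\|-\frac{3\eta}4\Big).
\tag{10}
$$

*Step 1 (early stop).* If the algorithm stops at $t$, then $\|\nabla B(\theta_t)\|\le\|\hat g\|+\|\Delta\|\le3\eta/4$. So $D_t\le\Gamma$.

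*Step 2 (no early stop).* Define

$$
E_t=V_0^*-B(\theta_t)+m\eta\log(c\eta)-\Gamma=D_t-\Gamma-\eta\sum_i\log\frac{\alpha_i(\theta_t)}{c\eta}.
$$

Since $c\eta\le\alpha_i\le\bar G$, we have $E_t\le D_t-\Gamma\le E_t+\Lambda$. Every update has length $\xi\ge\bar C\eta^2/2$ by Theorem 4.1(iv). Thus (6), (9) and (10) give

$$
E_t-E_{t+1}=B(\theta_{t+1})-B(\theta_t)\ge\frac{\bar C\eta^2}8\Big(\|\nabla B(\theta_t)\|-\frac\eta4\Big)\ge\kappa(D_t-\Gamma)\ge\kappa E_t.
$$

As $1-\kappa\ge0$, it follows that $E_T\le(1-\kappa)^TE_0\le(1-\kappa)^TD_0$. The bound $D_T\le E_T+\Gamma+\Lambda$ completes the proof. ∎

### E.3 Proof of Corollary 4.1 (sample complexity)

*Hyperparameters.* Take $T=\lceil\kappa^{-1}\log(\bar G/\varepsilon)\rceil$ and $\delta=\delta_0/T$. Let $H$ be the least positive integer with $\epsilon_V(H)\le\bar w_c/3$ and $\epsilon_\nabla(H)\le\bar w_g/4$. Set

$$
\mu=\min\Big\{\frac{\bar w_g}{2dM_V},\frac{c\eta}{2L_V}\Big\},\qquad
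M=\Big\lceil\frac{dL_2}{2\mu\bar w_g}\Big\rceil,\qquad
M_c=\Big\lceil\frac{3L_2}{8\bar w_c}\Big\rceil,
$$

$$
N=\Big\lceil\max\Big\{\frac{128\sigma_g^2\iota}{\bar w_g^2},\frac{16(\bar G+L)^2\iota}{\bar G^2H|\mathcal A|M_g\mu}\Big\}\Big\rceil,\qquad
N_c=\max\Big\{N,\Big\lceil\frac{18(\bar G+L)^2\iota}{\bar w_c^2}\Big\rceil\Big\}.
$$

These are the choices of Chen et al., except that we enforce the algorithm's requirement $N_c\ge N$ explicitly.

*Optimality gap.* Each term of $w_c$ is at most $\bar w_c/3$, and each term of $w_g$ is at most $\bar w_g/4$. So (5) holds. The first two conditions in (4) hold by choice. The third follows from the second entry in $N$, because $\mu^2\sigma_g^2\ge2d^2\bar G^2H|\mathcal A|M_g\mu$. Theorems 4.1 and 4.2 now give safety and the stated gap, using $(1-\kappa)^TD_0\le e^{-\kappa T}\bar G\le\varepsilon$ and $1+m/c\le2m/c$.

*Orders of magnitude.* We track $\varepsilon$ and $d$, and suppress the other problem constants and logarithms. Here $\zeta=c\eta$, so $\bar w_g=\Theta(\varepsilon)$, $\bar w_c=\Theta(\varepsilon^2)$ and $\mu=\Theta(\varepsilon/d)$. It follows that $H=\widetilde{\mathcal O}(1)$, $T=\widetilde{\mathcal O}(\varepsilon^{-2})$, $M_c=\Theta(\varepsilon^{-2})$ and $M=\Theta(d^2\varepsilon^{-2})$. Hence

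$$
\sigma_g^2=\widetilde{\mathcal O}(d^3\varepsilon^{-1}),\qquad
N=\widetilde{\mathcal O}(d^3\varepsilon^{-3}),\qquad
N_c=\widetilde{\mathcal O}(\varepsilon^{-4}+d^3\varepsilon^{-3}).
$$

The run uses at most $T(N_c+N)=\widetilde{\mathcal O}(\varepsilon^{-6}+d^3\varepsilon^{-5})$ trajectories and $T\big(mN_cM_c+(m+1)NM\big)=\widetilde{\mathcal O}(\varepsilon^{-8}+d^5\varepsilon^{-7})$ human queries. ∎
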